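\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Recall or chaos in a Hebbian associative memory model with high-gain periodic transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous-time neural network with symmetric couplings and an increasing transfer function relaxes to equilibrium. Numerical solutions of dynamical mean-field theory suggest that Hebbian networks with non-monotonic neurons instead become chaotic when retrieval fails. We prove this at every load for odd transfer functions that are periodic on a large enough window, provided that the gain is high and the cue carries Gaussian noise in a specified range. The result concerns the limit of infinitely many neurons, is uniform in time, and covers continuous time as well as small time steps. The overlap and the autocorrelation decay exponentially, and nearby trajectories separate exponentially until they are almost uncorrelated. We determine the autocorrelation and the Lyapunov exponent in the high-gain limit. For the sine function in continuous time, at small load $\alpha$ and a suitable gain, we also prove a sharp transition from recall to chaos, located at noise variance $\log(1/\alpha)+O(\log\log(1/\alpha))$. The main step is a stability theorem for the Onsager reaction term, whose feedback loop has a gain of exactly one.
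\end{abstract}

\maketitle

\section{Introduction}

The theory of associative memory rests on a convergence theorem. If the couplings are symmetric and the transfer function is increasing, the continuous-time dynamics decreases an energy function and comes to rest~\cite{Cohen1983,Hopfield1984}. This guarantee has a drawback. The network also comes to rest when retrieval fails, and it then presents a spurious state as though it were a memory.

Morita found that Hebbian networks of non-monotonic neurons behave differently~\cite{Morita1993}. They store more patterns, and most spurious states disappear. The successful retrieval states were analyzed in Refs.~\cite{Yoshizawa1993,Shiino1993}, but such static methods cannot tell what takes the place of the spurious states. Kabashima and Mimura~\cite{Kabashima2025} recently solved the dynamical mean-field theory (DMFT) of the discrete-time model numerically. After a failure they observed a decaying autocorrelation and small feedback coefficients, and they suggested that the network remains in a chaotic state. The cost of the computation limited the number of steps and put continuous time out of reach.

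Chaos is familiar in networks with independent asymmetric couplings~\cite{Sompolinsky1988}, where the effective single-neuron process is Gaussian. Symmetric couplings add the Onsager reaction term, through which each neuron is driven by its own entire past. The process is then neither Gaussian nor Markovian. Rigorous derivations of DMFT~\cite{BenArous1995,Celentano2021,Han2024} apply on bounded time intervals and do not say whether this feedback eventually freezes the motion.

In this work we control the feedback for all time, for transfer functions that oscillate periodically at high gain. We prove that in the mean-field limit a sufficiently blurred cue is forgotten, correlations decay, and small perturbations grow exponentially (Theorem~\ref{th:chaos}). No stationarity or decay of the response is assumed. For the transfer function $\sin(ka)$ at load $\alpha$, the autocorrelation at time lag $\tau$ is asymptotically $\frac12\operatorname{sech}^2(k\sqrt\alpha\,\tau/2)$, and the Lyapunov exponent is asymptotically $k\sqrt\alpha/2$. To our knowledge this is the first proof of mean-field chaos in a continuous-time neural network with symmetric couplings. We also show that the chaotic network can be a working memory. At small load and a suitable gain it recalls from cues whose noise lies just below the level that produces chaos (Theorem~\ref{th:recall} and Corollary~\ref{cor}).

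Section~II specifies the model, and Sec.~III gives its DMFT and the high-gain limit. Section~IV states the theorems, explains the mechanism that suppresses self-feedback, and relates the results to earlier work. Section~V discusses their scope. The proofs are in the appendices.

\section{Associative memory model with periodic transfer functions}

Let $\bm\xi^1,\ldots,\bm\xi^p$ be independent and uniform on $\{\pm1\}^N$, with $p/N\to\alpha>0$. The couplings are
\begin{align}
J_{ij}=\frac{1-\delta_{ij}}N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{align}
We study Morita's dynamics with an odd transfer function $f$ and gain $k$,
\begin{align}
\frac{da_i}{d\tau}=-a_i+\sum_jJ_{ij}f(ka_j),
\label{eq:flow}
\end{align}
together with its Euler discretization of step $\gamma\in(0,1)$, which is the update rule of Ref.~\cite{Kabashima2025}. The readout is $\operatorname{sign}(a_i)$.

Put $\bm b=k\bm a$ and $\beta=\alpha^{-1/2}$. In the time $t=k\sqrt\alpha\,\tau$, Eq.~(\ref{eq:flow}) reads
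\begin{align}
\dot{\bm b}=-\eps\bm b+\beta Jf(\bm b),\qquad \eps=\frac1{k\sqrt\alpha}.
\label{eq:scaled}
\end{align}
The discrete dynamics reads
\begin{align}
\bm b(t+h)=e^{-\eps h}\bigl[\bm b(t)+h\beta Jf(\bm b(t))\bigr],\qquad t\in h\mathbb Z_{\ge0},
\label{eq:discrete}
\end{align}
where now $h=\gamma k\sqrt\alpha/(1-\gamma)$ and $\eps$ is defined by $e^{-\eps h}=1-\gamma$. We refer to Eq.~(\ref{eq:scaled}) as the case $h=0$. High gain means small $\eps$.

The initial state is a cue with both bit errors and analog noise,
\begin{align}
b_i(0)=b_0\,\xi_i^1s_i^0+\sigma z_i .
\end{align}
Here $b_0$ is a constant, the $s_i^0\in\{\pm1\}$ are i.i.d.\ with mean $M_0$, and the $z_i$ are i.i.d.\ standard normal. These variables are independent of each other and of the patterns.

To test sensitivity, we run a second copy $\tilde{\bm b}$ with the same $J$ and $\bm s^0$. Its noise $\tilde z_i$ is standard normal and jointly Gaussian with $z_i$, with correlation $1-\delta^2/(2\sigma^2)$, independently for each $i$. The observables are
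\begin{align}
m_N(t)&=\frac1N\sum_i\xi_i^1f(b_i(t)),&
Q_N(t,s)&=\frac1N\sum_if(b_i(t))f(b_i(s)),\nonumber\\
D_N(t)^2&=\frac1N\|\bm b(t)-\tilde{\bm b}(t)\|^2,&
Q_N^\times(t,s)&=\frac1N\sum_if(b_i(t))f(\tilde b_i(s)),
\label{eq:obs}
\end{align}
and the readout overlap $M_N=N^{-1}\sum_i\xi_i^1\operatorname{sign}(a_i)$. Note that $D_N(0)\to\delta$.

Fix a nonzero, smooth, odd, $2\pi$-periodic function
\[
f_0(b)=\sum_{n\ne0}c_ne^{inb}
\]
and a constant $B$. We call $f$ \emph{admissible} if it is smooth and odd, if $f,f',f'',f'''$ are bounded by $B$, and if
\begin{align}
f(b)=f_0(b)\quad\text{for }|b|\le\eps^{-4/5}.
\label{eq:window}
\end{align}
The main example is $f=f_0$. In the original variable of Eq.~(\ref{eq:flow}), however, the window is only $|a|\le\sqrt\alpha\,\eps^{1/5}$. Outside it the transfer function may saturate, as Morita's does.

\section{DMFT}

For $h>0$, an integral $\int_s^tdu$ over times means $h\sum_{u\in[s,t)\cap h\mathbb Z}$. Kernels act and are multiplied by means of this integral, and $I$ is the identity operator. Let
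\[
\cE(t,s)=e^{-\eps(t-s)}\bm1_{s<t}.
\]
The effective single-neuron process, with output $x(t)=f(b(t))$, is
\begin{align}
b(t)=e^{-\eps t}(b_0s^0+\sigma z)+\bigl[\cE(\beta m+\phi+\Lambda x)\bigr](t).
\label{eq:dmft}
\end{align}
The noise $\phi$ is centered Gaussian with covariance $\cC$ and is independent of $(s^0,z)$. The self-consistency conditions are
\begin{gather}
m(t)=\E x(t),\qquad Q(t,s)=\E x(t)x(s),\qquad
G(t,s)=\frac1h\,\E\frac{\partial x(t)}{\partial\phi(s)},\nonumber\\
\Lambda=G(I-\beta G)^{-1},\qquad \cC=(I+\beta\Lambda)Q(I+\beta\Lambda)^\top .
\label{eq:self}
\end{gather}
The kernels $G$ and $\Lambda$ vanish unless $s<t$, so the equations determine the process step by step. Apart from scaling and the initial condition, they are those of Ref.~\cite{Kabashima2025}.

The second copy obeys Eq.~(\ref{eq:dmft}) with $(\tilde z,\tilde\phi)$ in place of $(z,\phi)$. The two noises are jointly Gaussian with cross-covariance $(I+\beta\Lambda)Q^\times(I+\beta\Lambda)^\top$, where $Q^\times(t,s)=\E x(t)\tilde x(s)$. Put $D(t)^2=\E(b(t)-\tilde b(t))^2$.

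\begin{proposition}\label{pr:dmft}
For admissible $f$, $h\ge0$ and fixed times, the observables in Eq.~(\ref{eq:obs}) converge in probability as $N\to\infty$ to deterministic limits $m,Q,D^2,Q^\times$. For $h>0$ these are given by the equations above. For $h=0$ they are the limits of those quantities as $h\to0$ at fixed $\eps$.
\end{proposition}

This follows from a theorem of Han~\cite{Han2024}; see Appendix~\ref{app:dmft}.

The high-gain limit is described by the function
\begin{align}
q(\Delta)=\sum_{n\ne0}|c_n|^2e^{-n^2\Delta/2}
\end{align}
and the solution of
\begin{align}
\Delta_0''(r)=2q(\Delta_0(r)),\qquad \Delta_0(0)=\Delta_0'(0)=0 .
\label{eq:ode}
\end{align}
Define
\begin{align}
Q_0(r)=q(\Delta_0(r)),\qquad V_0(r)=-2q'(\Delta_0(r)).
\end{align}
The function $\Delta_0$ is even and strictly convex. Hence $Q_0$ and $V_0$ are positive and decay exponentially, and $\Delta_0'$ is bounded.

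An attractive potential in one dimension has a bound state. Let $-\lambda^2$, with $\lambda>0$, be the lowest eigenvalue of $-d^2/dr^2-V_0$ on the line. Its eigenfunction satisfies
\begin{align}
\psi''+V_0\psi=\lambda^2\psi,\qquad \psi(0)=1,\qquad 0<\psi(r)\le Ce^{-\lambda|r|}.
\label{eq:ground}
\end{align}
For $f_0=\sin$, substitution gives
\begin{align}
\Delta_0=4\log\cosh\frac r2,\qquad Q_0=V_0=\frac12\operatorname{sech}^2\frac r2,\qquad
\psi=\operatorname{sech}\frac r2,\qquad\lambda=\frac12 .
\end{align}

\section{Results}

\subsection{Chaos after failed retrieval}

\begin{theorem}\label{th:chaos}
Fix $f_0$, $B$ and $b_0$. There is a constant $K$ such that, for each $\eta\in(0,\lambda)$, there are $\eps_0,c,C>0$ with the following property. Suppose that $0<\eps\le\eps_0$, $0\le h\le\eps_0$, $f$ is admissible, and
\begin{align}
\ell:=\max\{\log(1/\alpha),0\}+2K\log(1/\eps)\le\eps^{-1/2},\qquad \ell\le\sigma^2\le\eps^{-1}.
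\label{eq:hyp}
\end{align}
Then the following hold for all $M_0\in[-1,1]$, all $\delta\in(0,1]$ and all times $t,s\ge0$.
\begin{enumerate}
\item[(a)] The cue is forgotten: $|m(t)|\le e^{-\eps t/2}$.
\item[(b)] The motion persists and its correlations decay:
\[
|Q(t,s)-Q_0(t-s)|\le\eta,\qquad |Q(t,s)|\le Ce^{-\eps|t-s|/2}.
\]
\item[(c)] Nearby trajectories separate exponentially:
\[
c\min\{\delta e^{(\lambda-\eta)t},1\}\le D(t)\le C\delta e^{(\lambda+\eta)t}.
\]
\item[(d)] They become and remain almost uncorrelated:
\[
|Q^\times(t,t)|\le\eta\quad\text{for }t\ge(\lambda-\eta)^{-1}\log(1/\delta)+C.
\]
\end{enumerate}
\end{theorem}

At any fixed load, Eq.~(\ref{eq:hyp}) can be met for all sufficiently large gains. Part (b) excludes convergence to a fixed point or to a periodic or quasiperiodic motion. It also excludes aging, since the correlation time stays bounded. Letting $\delta\to0$ and then $t\to\infty$ in (c) shows that the mean-field Lyapunov exponent of Eq.~(\ref{eq:flow}) lies between $(\lambda-\eta)k\sqrt\alpha$ and $(\lambda+\eta)k\sqrt\alpha$. Part (d) shows that the instability spreads over the whole network. The proof occupies Appendices~\ref{app:loop}--\ref{app:two}.

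\subsection{Boundary of the basin of attraction}

A chaotic network of this kind can also retrieve.

\begin{theorem}\label{th:recall}
Consider Eq.~(\ref{eq:flow}) with $f=\sin$, and fix $b_0\in(0,\pi)$ and $M_0\in(0,1]$. There is a constant $K'$ such that, if $\alpha\le1/2$ and
\begin{align}
\varpi:=\frac1k+k\alpha+\sqrt{\alpha\log(1/\alpha)}\le\frac{e^{-\sigma^2/2}}{K'},
\label{eq:recall}
\end{align}
then, with probability tending to one as $N\to\infty$,
\[
\liminf_{\tau\to\infty}M_N(\tau)\ge1-K'\varpi^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:recall}. For a suitable gain, the conditions on $\sigma$ in the two theorems meet.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:recall}, let $L=\log(1/\alpha)$ and $k=\alpha^{-1/2}L^3$. Fix $\eta\in(0,1/2)$. For all sufficiently small $\alpha$:
\begin{enumerate}
\item[(i)] If $\sigma^2\le L-7\log L$, then with probability tending to one the pattern is recalled with an eventual error fraction $O(\alpha L^6)$.
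\item[(ii)] If $L+6K\log L\le\sigma^2\le L^3$, then conclusions (a)--(d) of Theorem~\ref{th:chaos} hold with $\lambda=1/2$.
\end{enumerate}
\end{corollary}

Indeed, here $\eps=L^{-3}$, $\ell=L+6K\log L\le L^{3/2}$ and $\varpi\le3\sqrt\alpha L^3$. The couplings and the transfer function are the same in (i) and (ii). A relative change of $O(\log L/L)$ in the noise variance of the cue decides between recall and chaos.

\subsection{Stability of self-feedback}

The neurons of a blurred cue are spread over many periods of $f_0$, so the direct response $\E f'(b)$ is very small. This alone does not make the Onsager term small, because that term generates further response. To first order in $\Lambda$, and for $\eps,h\to0$, Appendix~\ref{app:uniform} shows that $H(t,r)=\Lambda(t,t-r)$ obeys $H=-\cK H+\text{source}$, where
\begin{align}
(\cK H)(t,r)=\int_r^\infty dy\,V_0(y)\int_0^ydr'\,H(t-y+r',r').
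\label{eq:K}
\end{align}
These are ordinary integrals. Equation~(\ref{eq:ode}) gives $Q_0'(r)=-V_0(r)\int_0^rQ_0$, and therefore
\begin{align}
\cK Q_0=Q_0 .
\label{eq:marginal}
\end{align}
The loop thus has a gain of exactly one for every $f_0$, and estimates by absolute values give no contraction. What stabilizes it is the minus sign, combined with the spread of its time delays.

\begin{lemma}\label{lem:loop}
There is a constant $C$, depending only on $f_0$, such that for every $T$ and every bounded measurable $H$ on $(-\infty,T)\times(0,\infty)$,
\[
\|H\|_\infty\le C\|(I+\cK)H\|_\infty .
\]
\end{lemma}

Since $C$ does not depend on $T$, feedback cannot accumulate over long times. The resulting bound on $\Lambda$ is Eq.~(\ref{eq:I1}). It is a rigorous counterpart, in the present regime, of the small feedback coefficients seen after failed retrieval in Ref.~\cite{Kabashima2025}.

\subsection{Connection to earlier studies}

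The characterization of a Lyapunov exponent by a Schr\"odinger ground state is due to Sompolinsky, Crisanti and Sommers~\cite{Sompolinsky1988}, and comparing two copies is standard in that literature. An equation of the form (\ref{eq:ode}), including the $\operatorname{sech}^2$ profile, was obtained by van Meegen and Lindner~\cite{vanMeegen2018} for rotators with independent couplings. Neither model has an Onsager term. Theorem~\ref{th:chaos} proves that these formulas govern a fully symmetric Hebbian network, uniformly in time and from a non-stationary start.

Recent mean-field calculations address the Lyapunov spectrum of asymmetric networks~\cite{Clark2026} and chaos under tunable non-reciprocity~\cite{Fournier2026}. Chaos of the overlap itself is known in extremely diluted non-monotonic networks~\cite{Caroppo1999}, where self-feedback is again absent. Sinusoidal neurons were used for associative memory in the simulations of Nakagawa~\cite{Nakagawa1999}. The proof of Lemma~\ref{lem:loop} borrows the idea behind the zero--two law for Markov operators~\cite{Ornstein1970}.

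\section{Summary and Discussion}

We have shown that symmetric Hebbian couplings can sustain mean-field chaos in continuous time, and we have found its autocorrelation and Lyapunov exponent at high gain. In the setting of Corollary~\ref{cor}, chaos sets in at essentially the noise level where recall ends. This establishes the scenario proposed in Ref.~\cite{Kabashima2025} for a class of non-monotonic networks.

Two restrictions should be kept in mind. First, Theorem~\ref{th:chaos} takes $N\to\infty$ before $t\to\infty$. It does not determine the ultimate fate of a finite network. Second, the proof needs many oscillations of the transfer function within the range visited by the neurons. Morita's function is covered only after such oscillations are inserted near the origin. Chaos for his unmodified function, at the parameters of Ref.~\cite{Kabashima2025}, remains unproved.

\appendix

\section{Derivation of Proposition~\ref{pr:dmft}}
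\label{app:dmft}

We use the following result of Han (Ref.~\cite{Han2024}, Definition~2.3 and Theorem~2.4; Sec.~3 there treats rectangular matrices). Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $\sqrt nA_{ii'}$ uniformly sub-Gaussian. Consider an iteration $z^j=AF_j+H_j$. The maps $F_j,H_j$ act row by row on $z^0,\ldots,z^{j-1}$, may depend on the row, and have bounded derivatives of orders one to three. Their values at the origin and the entries of $z^0$ are at most polylogarithmic in $n$.

Then, for a fixed number of steps, the rows are asymptotically distributed as independent solutions of the scalar recursions in which $(AF_j)_i$ is replaced by
\[
Z_i^j+\sum_{l<j}\Bigl(\sum_{i'}\E A_{ii'}^2\;\E\frac{\partial F_{j,i'}}{\partial Z_{i'}^l}\Bigr)F_{l,i}.
\]
Here $Z_i$ is centered Gaussian with $\E Z_i^jZ_i^l=\sum_{i'}\E A_{ii'}^2\,\E F_{j,i'}F_{l,i'}$. The approximation holds for expectations of smooth, polynomially bounded test functions of any bounded number of rows, uniformly in the choice of rows. In particular, empirical averages converge in probability.

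Since $f$ is odd, we may take $\bm\xi^1=(1,\ldots,1)^\top$. Then $J\bm x=m_N\bm1+X^\top X\bm x-(p/N)\bm x$, where $X$ is a $(p-1)\times N$ matrix with independent entries $\pm N^{-1/2}$. Condition on the cues. Apply the theorem to the symmetric block matrix with off-diagonal blocks $X$ and $X^\top$, alternating the products $\bm u=X\bm x$ and $X^\top\bm u$ for each copy. The norm of $X$ is bounded with probability tending to one, so $m_N$ can be replaced by its limit, one step at a time.

By induction, the scalar recursion of each copy contains only its own Gaussian variables, so the cross-responses vanish. Let $Z$ and $Z'$ be the Gaussian variables of a neuron row and a pattern row, and put $\phi=\beta Z$. A pattern row obeys $u=Z'+\beta Gu$ with $\Cov Z'=Q$. Hence $u=(I+\beta\Lambda)Z'$.

In a neuron row, $X^\top\bm u$ becomes $Z+\alpha(I+\beta\Lambda)x$, with $\Cov Z=\alpha\Cov u$. Thus $\beta J\bm x$ becomes $\beta m+\phi+\Lambda x$. This gives Eqs.~(\ref{eq:dmft}) and (\ref{eq:self}), and the cross-covariance follows in the same way.

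Finally, suppose $\|J\|$ and $\|\bm b(0)\|/\sqrt N$ are bounded. The usual Euler estimate shows that the solutions of Eqs.~(\ref{eq:scaled}) and (\ref{eq:discrete}) differ by $O(h\sqrt N)$ on a bounded time interval, with a constant independent of $N$. This proves the case $h=0$. It also shows that it suffices to prove Theorem~\ref{th:chaos} for $h>0$, with constants independent of $h$.

\section{Proof of Lemma~\ref{lem:loop}}
\label{app:loop}

Let $\|H\|_Q=\sup|H(t,r)|/Q_0(r)$. By Eq.~(\ref{eq:marginal}), $Q_0^{-1}\cK Q_0$ is the transition operator of a Markov chain. The chain jumps from $(t,r)$ to $(t-x,r')$ with density
\[
\frac{V_0(x+r')Q_0(r')}{Q_0(r)}\quad\text{on }\{x>0,\ r'>0,\ x+r'>r\}.
\]
We have $V_0\ge Q_0$. Moreover, $\log V_0$ is Lipschitz, because $\Delta_0'$ is bounded and the ratio
\[
\sum n^4|c_n|^2e^{-n^2\Delta/2}\Big/\sum n^2|c_n|^2e^{-n^2\Delta/2}
\]
is nonincreasing in $\Delta$. The density is therefore at least a constant $c>0$, independent of $r$, on $x\in[r,r+3]$, $r'\in(0,1)$.

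Consider the box $x\in[r+2,r+3]$, $r'\in(0,1)$. It can also be reached in two jumps. The first has displacement $x_1\in[r,r+1]$ and new lag in $(0,1)$. The second has displacement $x-x_1\in[1,3]$, and its density is also bounded below. So the one-step and two-step distributions share a mass of at least some $c_*>0$, uniformly in the starting point. Consequently
\[
\|(\cK^2-\cK)H\|_Q\le(2-2c_*)\|H\|_Q .
\]
The identity $2I=(2I-\cK)(I+\cK)+(\cK^2-\cK)$ now gives, whenever $\|H\|_Q<\infty$,
\begin{align}
\|H\|_Q\le\frac3{2c_*}\|(I+\cK)H\|_Q .
\label{eq:weighted}
\end{align}

The function $(\cK1)(r)=\int_r^\infty yV_0(y)dy$ is bounded and integrable. Hence $(\cK^21)(r)\le C\int_r^\infty V_0\le CQ_0(r)$, where the last step uses Eq.~(\ref{eq:marginal}). For bounded $H$, put $S=(I+\cK)H$ and apply Eq.~(\ref{eq:weighted}) to $\cK^2H$. This gives $\|\cK^2H\|_Q\le C\|\cK^2S\|_Q\le C\|S\|_\infty$. The lemma follows from $H=S-\cK S+\cK^2H$.

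\section{Estimates uniform in time}
\label{app:uniform}

We assume the hypotheses of Theorem~\ref{th:chaos}, with $h>0$, and use three conventions.
\begin{itemize}
\item Constants $c,C$ depend only on $f_0,B,b_0$, until $\eta$ enters at the end of Appendix~\ref{app:two}. They do not depend on $K$.
\item The symbol $\nu$ denotes a quantity of size at most $C\eps^{cK-C}$, which we call \emph{negligible}. Finitely many such bounds occur. We choose $K$ so large that they are smaller than each of the finitely many fixed powers of $\eps$ needed below, and then take $\eps_0$ small.
\item A term $o(1)$ tends to zero as $\eps,h\to0$, uniformly in all times and all other parameters.
\end{itemize}
Put $\zeta=e^{-\ell/2}$, so that $\max\{1,\beta\}\zeta=\eps^K$. For kernels on a time interval $[0,T]$ define
\[
\|A\|_*=\max_t\int|A(t,s)|e^{\eps|t-s|/2}ds,\qquad |A|_*=\max_{t,s}|A(t,s)|e^{\eps|t-s|/2}.
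\]
Then $\|AA'\|_*\le\|A\|_*\|A'\|_*$, $|AA'|_*\le\|A\|_*|A'|_*$ and $\|\cE\|_*\le2/\eps$.

Write Eq.~(\ref{eq:dmft}) as
\begin{gather}
b=\mu+g+Yx,\qquad Y=\cE\Lambda,\label{eq:split}\\
\mu_t=e^{-\eps t}b_0s^0+\beta(\cE m)(t),\qquad g_t=e^{-\eps t}\sigma z+(\cE\phi)(t).\nonumber
\end{gather}
The process $g$ is centered Gaussian. Let $\Gamma$ be its covariance, and put
\[
v_t=\Gamma(t,t),\qquad \Delta(t,s)=\Var(g_t-g_s),\qquad y=\mu+g .
\]
Let $q_0=q(0)$, and fix $r_0\in(0,1]$ with $q(2q_0r_0^2)\ge3q_0/4$.

\begin{proposition}\label{pr:uniform}
There is $\kappa>0$, depending only on $f_0$, such that for all $s\le t$, with $r=t-s$,
\begin{gather}
\int|\Lambda(t,u)|e^{\eps(t-u)/2}du\le\zeta\eps^{-2},\qquad |m(t)|\le\zeta\eps^{-4},\label{eq:I1}\\
\tfrac12q_0\bm1_{r\le r_0}-\eps^4\le\cC(t,s)\le q_0\min\{1,e^{\kappa(1-r)}\}+\eps^4 .\label{eq:I2}
\end{gather}
\end{proposition}

We argue by induction on the grid. Assume the bounds for $t<T$, which is vacuous when $T=0$. The process up to time $T$ involves only those earlier values. In the four steps below, $s\le t\le T$ and $r=t-s$.

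\subsection{Geometry of the Gaussian part}

Equation~(\ref{eq:I1}) gives the pathwise bounds
\begin{align}
\|Y\|_*\le2\zeta\eps^{-3},\quad |b-y|\le C\zeta\eps^{-3},\quad |\mu_t|\le C,\quad|\mu_t-\mu_s|\le C\min\{\eps r,1\}.
\label{eq:small}
\end{align}
Let $\rho(r)=\min\{r^2,r,1/\eps\}$, and write
\[
g_t=e^{-\eps r}g_s+g_{s,t},\qquad g_{s,t}=\int_s^te^{-\eps(t-u)}\phi(u)du .
\]
Use the lower bound in Eq.~(\ref{eq:I2}), keeping its positive part only on the last $\min\{r,1/\eps\}$ units of time. This gives $\Var g_{s,t}\ge4\kappa\rho(r)$ for a constant $\kappa$ that depends only on $q_0$ and $r_0$. We take this as the definition of $\kappa$. The upper bound in Eq.~(\ref{eq:I2}) gives
\[
\Var g_{s,t}\le\min\{(q_0+\eps^4)r^2,C\rho(r)\},\qquad|\Cov(g_{s,t},g_s)|\le C\min\{r,1\}.
\]
Since $v_t=e^{-2\eps t}\sigma^2+\Var g_{0,t}$, Eq.~(\ref{eq:hyp}) yields
\begin{align}
\ell-1\le\ell-2\sqrt\eps\min\{t,1/\eps\}+4\kappa\rho(t)\le v_t\le C/\eps .
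\label{eq:var}
\end{align}
Next expand $\Delta=\Var\bigl(g_{s,t}-(1-e^{-\eps r})g_s\bigr)$. The cross term is $O(\eps\rho(r))$, and the term containing $v_s$ lies between $0$ and $C\eps r^2$. Thus
\begin{align}
2\kappa\rho(r)\le\Delta(t,s)\le2q_0r^2,\qquad
\Delta(t,s)=\int_s^t\!\!\int_s^t\cC+O(\eps(1+r)^3).
\label{eq:Delta}
\end{align}

We also need a lower bound that is uniform over integers $n,n'$:
\begin{align}
\Var(ng_t+n'g_s)\ge c\ell\qquad\text{if }n+n'\ne0 .
\label{eq:nonres}
\end{align}
For $r=0$ this follows from Eq.~(\ref{eq:var}). Let $0<r\le c_1/\eps$, where $c_1\le1$ is a small constant. Then
\[
\frac{\Cov(g_t-g_s,g_s)^2}{\Delta}\le C\,\frac{\min\{r,1\}^2+\eps^2r^2v_s^2}{\rho(r)}\le C+C(\eps+c_1)v_s\le\frac{v_s}2 .
\]
Writing $ng_t+n'g_s=(n+n')g_s+n(g_t-g_s)$, we see that its variance is at least $v_s/2$.

If $r\ge c_1/\eps$, then $\Var(g_t\mid g_s)\ge\Var g_{s,t}-C\ge cv_t$. Hence
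\begin{align}
|\Gamma(t,s)|\le(1-c)\sqrt{v_tv_s}\qquad(r\ge c_1/\eps),
\label{eq:corr}
\end{align}
which also implies Eq.~(\ref{eq:nonres}).

\subsection{Averages of the transfer function}

By Eq.~(\ref{eq:var}), $y_t$ lies outside the window (\ref{eq:window}) with probability at most $\exp(-c\eps^{-3/5})\le\zeta$. Up to this error, we may replace $f$ by $f_0$ and expand in Fourier series. First,
\begin{align}
|\E[f(y_t)\mid s^0]|+|\E[f'(y_t)\mid s^0]|\le C\zeta .
\label{eq:one}
\end{align}

In two-time averages, the terms with $n+n'\ne0$ are negligible by Eq.~(\ref{eq:nonres}). The remaining terms contain $|c_n|^2e^{-n^2\Delta/2}\E\cos n\theta$, where $\theta=\mu_t-\mu_s$. Equations~(\ref{eq:small}) and (\ref{eq:Delta}) give $\theta^2\le C\eps\Delta$. If $\E\cos n\theta<0$, then $n^2\Delta\ge c/\eps$, so these terms are negligible too. Define
\[
w_n(t,s)=|c_n|^2(\E\cos n\theta)^+,\qquad V(t,s)=\sum_nn^2w_ne^{-n^2\Delta/2}.
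\]
We obtain
\begin{gather}
Q(t,s)=\sum_nw_ne^{-n^2\Delta/2}+O(\nu),\label{eq:Q}\\
\E f'(y_t)f'(y_s)=V(t,s)+O(\nu),\qquad \E f''(y_t)f(y_s)=-V(t,s)+O(\nu).\label{eq:V}
\end{gather}
Since $0\le|c_n|^2-w_n\le C\eps n^2\Delta|c_n|^2$, we have $Q=q(\Delta)+O(\eps)$ and $V=-2q'(\Delta)+O(\eps)$. By Eq.~(\ref{eq:Delta}), both $|Q|$ and $V$ are at most $Ce^{-\kappa r}+\nu$.

At times below $T$ we have $\cC=Q+O(\nu)$. So Eq.~(\ref{eq:Delta}) becomes
\[
\Delta(t,s)=\int_s^t\!\!\int_s^tq(\Delta(u,u'))\,du\,du'+O(\eps(1+r)^3).
\]
The function $\Delta_0(t-s)$ solves the same equation with ordinary integrals and no error. Let $e(r)$ be the largest value of $|\Delta-\Delta_0|$ at lags up to $r$. For $r\le R$ it satisfies $e(r)\le C_R(\eps+h+\int_0^re)$, so $e(R)=o(1)$ by Gronwall's inequality. Together with the exponential tails, this gives
\begin{align}
\sup_{t,s}\bigl(|Q(t,s)-Q_0(t-s)|+|V(t,s)-V_0(t-s)|\bigr)=o(1).
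\label{eq:profile}
\end{align}

\subsection{The feedback kernel}

The pathwise response $R(t,s)=h^{-1}\partial b(t)/\partial\phi(s)$ satisfies
\[
R=\cE+Yf'(b)R,
\]
where $f'(b)$ acts by multiplication. Also $G(t,s)=\E f'(b(t))R(t,s)$. Expand both factors to first order in $Y$:
\[
f'(b(t))=f'(y_t)+f''(y_t)(Yf(y))(t)+O(\|Y\|_*^2),\qquad R=\cE+Yf'(y)\cE+R_2 .
\]
The remainder $R_2$ is at most $C\|Y\|_*^2/\eps\le\zeta$ in both norms. Equations~(\ref{eq:one}) and (\ref{eq:V}) give
\begin{align}
G(t,s)=\int_0^tV(t,u)Y(t,u)\bigl[\cE(u,s)-\cE(t,s)\bigr]du+S(t,s),
\label{eq:linear}
\end{align}
with $|S|_*\le C\zeta$ and $\|S\|_*\le C\zeta/\eps$.

In particular, $G$ is $O(\zeta\eps^{-4})$ in both norms. Hence $\Lambda-G=\sum_{j\ge1}\beta^jG^{j+1}$ is at most $C\beta\zeta^2\eps^{-8}\le\zeta$ in both norms. So Eq.~(\ref{eq:linear}) also holds with $\Lambda$ on its left side. By moving a negligible part of $V$ into $S$, we may assume there that $V(t,u)\le Ce^{-\kappa(t-u)}$.

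Let $\bar\Lambda=\max_{s<t\le T}|\Lambda(t,s)|$. Then $|Y(t,u)|\le\bar\Lambda(t-u)$, and
\[
Y(t,u)=\int_u^t\Lambda(w,u)dw+O(\eps\bar\Lambda(t-u)^2),\qquad
\cE(u,s)-\cE(t,s)=-\bm1_{u\le s}+O(\eps(t-u)).
\]
Using Eq.~(\ref{eq:profile}), we find
\[
\Lambda(t,s)+\int_{0\le u\le s}V_0(t-u)\int_u^t\Lambda(w,u)\,dw\,du=o(1)\bar\Lambda+O(\zeta).
\]
Extend $\Lambda$ to real arguments $s<t<T+h$ by rounding both down to the grid. Use zero when $s<0$, and use the value $\Lambda(t,t-h)$ on the diagonal square at grid time $t$. Replacing the sums by ordinary integrals costs $O(h\bar\Lambda)$.

Lemma~\ref{lem:loop}, applied to $H(t,r)=\Lambda(t,t-r)$, now gives $\bar\Lambda\le o(1)\bar\Lambda+C\zeta$. Therefore $\bar\Lambda\le C\zeta$. Inserting this in Eq.~(\ref{eq:linear}) yields
\[
|\Lambda(t,s)|\le C\zeta e^{-\eps(t-s)}+|S(t,s)|,\qquad\text{so}\qquad\|\Lambda\|_*\le C\zeta/\eps\le\zeta\eps^{-2}.
\]

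\subsection{Closing the induction}

The last bound is the first part of Eq.~(\ref{eq:I1}) at time $T$. Equations~(\ref{eq:small}) and (\ref{eq:one}) give $|m(T)|\le C\zeta\eps^{-3}$, which implies the second part.

We now also have $\cC(T,s)=Q(T,s)+O(\nu)$. The sum in Eq.~(\ref{eq:Q}) lies between $0$ and $q_0e^{-\kappa\rho(r)}$. For $r\le r_0$ it is at least $3q_0/4-C\eps$. This proves Eq.~(\ref{eq:I2}) at time $T$, and hence Proposition~\ref{pr:uniform}. All estimates of this appendix therefore hold for all times.

\section{Proof of Theorem~\ref{th:chaos}(a) and (b)}
\label{app:decay}

For a function of time put $|m|_\circ=\max_{t\le T}e^{\eps t/2}|m(t)|$. For $\mu$, take the maximum over $s^0$ as well.

Keep $Y$ and $g$ fixed, and solve $b^\vartheta=\vartheta\mu+g+Yf(b^\vartheta)$ for $\vartheta\in[0,1]$. At $\vartheta=0$ the solution is an odd function of $g$, so its output has mean zero given $s^0$. Differentiation gives $|\partial_\vartheta b^\vartheta-\mu|_\circ\le C\|Y\|_*|\mu|_\circ$. As in Eqs.~(\ref{eq:small}) and (\ref{eq:one}), $|\E[f'(b^\vartheta(t))\mid s^0]|\le C\zeta\eps^{-3}$. Integrating over $\vartheta$, we get
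\[
e^{\eps t/2}|\E[x(t)\mid s^0]|\le C\zeta\eps^{-3}|\mu|_\circ\le C\zeta\eps^{-3}\bigl(|b_0|+2\beta|m|_\circ/\eps\bigr).
\]
The coefficient of $|m|_\circ$ is negligible. Thus $|\E[x(t)\mid s^0]|\le e^{-\eps t/2}$, which proves (a).

The first part of (b) is Eq.~(\ref{eq:profile}). For the second, condition on $s^0$ and regard $x(t)$ as a smooth function of the Gaussian vector $g$. Its derivatives are
\[
\frac{\partial x(t)}{\partial g_u}=f'(b(t))\bigl[\bm1_{u=t}+hZ(t,u)\bigr],\qquad Z=\sum_{j\ge1}(Yf'(b))^j,\qquad\|Z\|_*\le\nu .
\]
The Gaussian covariance identity states that
\[
\Cov(x(t),x(s)\mid s^0)=\int_0^1d\vartheta\sum_{u,u'}\Gamma(u,u')\,
\E\Bigl[\frac{\partial x(t)}{\partial g_u}(g)\frac{\partial x(s)}{\partial g_{u'}}(g^\vartheta)\Bigm|s^0\Bigr],
\]
where $g^\vartheta$ is a copy of $g$ with cross-covariance $\vartheta\Gamma$.

The terms containing $Z$ contribute at most $\nu|\Gamma|_*e^{-\eps|t-s|/2}$. If $|t-s|\ge1/\eps$, the remaining term obeys the same bound. Indeed, by Eqs.~(\ref{eq:var}) and (\ref{eq:corr}), every Fourier term in the average of the two factors $f'$ is then negligible. For shorter lags, $|Q|\le B^2$. Adding the product of the conditional means, we obtain
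\[
|Q|_*\le C+\nu|\Gamma|_* .
\]
On the other hand, $\Gamma=\sigma^2e^{-\eps(t+s)}+\cE\cC\cE^\top$ gives $|\Gamma|_*\le\eps^{-1}+C\eps^{-2}|Q|_*$. Hence $|Q|_*\le C$ for every $T$, which proves (b).

\section{Proof of Theorem~\ref{th:chaos}(c) and (d)}
\label{app:two}

\subsection{An equation for the separation}

The two copies share $\mu$ and $Y$. Their Gaussian parts can be written as
\begin{align}
g=g^c+g^1,\qquad\tilde g=g^c+g^2,
\label{eq:common}
\end{align}
with $g^c,g^1,g^2$ independent and Gaussian, and with $g^1,g^2$ equal in law. This is true at time zero. If it is true up to time $t$, then $x$ and $\tilde x$ are i.i.d.\ given $(s^0,g^c)$. So $Q^\times$ is symmetric and $0\preceq Q^\times\preceq Q$. The same relations pass to the covariances of $\phi$ and $g$, which gives Eq.~(\ref{eq:common}) up to time $t+h$.

Put $P(t,s)=\E(g_t-\tilde g_t)(g_s-\tilde g_s)$. Equation~(\ref{eq:common}) implies
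\begin{align}
\Var(ng_t+n'\tilde g_s)=\Var(ng_t+n'g_s)-nn'P(t,s)\ge\tfrac12\Var(ng_t+n'g_s).
\label{eq:cross}
\end{align}
Define
\[
\omega_*(t)=\max_{s\le t}P(s,s)^{1/2},\qquad\omega=\min\{\omega_*,1\}.
\]
By Eq.~(\ref{eq:var}), $\omega_*\le C\eps^{-1/2}\omega$. The two are therefore interchangeable after multiplication by a negligible factor.

Equation~(\ref{eq:split}) gives $\|b-\tilde b\|_{L^2}\le2\omega_*$ and $\|Y(x-\tilde x)\|_{L^2}\le\nu\omega$. It follows that $\|\phi-\tilde\phi\|_{L^2}\le C\omega_*$, and hence
\begin{align}
D(t)=P(t,t)^{1/2}+O(\nu\omega(t)),\qquad\omega(t)\le e^{C(t-s)}\omega(s)\quad(s\le t).
\label{eq:apriori}
\end{align}
Furthermore,
\[
|x-\tilde x-f(y)+f(\tilde y)|\le C|Yx|\,|g-\tilde g|+C|Y(x-\tilde x)| .
\]
Replacing $f$ by $f_0$ in $f(y)-f(\tilde y)$ costs at most $C|g-\tilde g|$, on an event of probability at most $2\zeta$. By H\"older's inequality, $x-\tilde x=f_0(y)-f_0(\tilde y)+O(\nu\omega)$ in $L^2$.

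Now expand in Fourier series. Each term is a difference of two exponentials whose exponents differ by $nn'P/2$. By Eq.~(\ref{eq:cross}), the terms that were negligible in Eq.~(\ref{eq:Q}) now contribute $O(\nu|P|)$. Thus
\begin{gather*}
\E(x(t)-\tilde x(t))(x(s)-\tilde x(s))=\Psi_{t,s}(P(t,s))+O(\nu\omega(t)\omega(s)),\\
\Psi_{t,s}(z)=2\sum_nw_n(t,s)e^{-n^2\Delta(t,s)/2}\bigl(1-e^{-n^2z/2}\bigr).
\end{gather*}
Write $\Psi[P]$ for the kernel $\Psi_{t,s}(P(t,s))$. The factors $I+\beta\Lambda$ add an error of the same form. So, for a fixed negligible number $\nu_*$,
\begin{align}
\bigl|P(t,s)-\delta^2e^{-\eps(t+s)}-(\cE\Psi[P]\cE^\top)(t,s)\bigr|\le\nu_*\omega(t)\omega(s).
\label{eq:P}
\end{align}

We use three properties of $\Psi$. For $z\ge0$,
\begin{align}
\max\{0,(V-Cz)z\}\le\Psi_{t,s}(z)\le Vz,\qquad \Psi_{t,s}(z)\ge c\min\{z,1\}\ \text{ if }|t-s|\le2 .
\label{eq:Psi}
\end{align}
The last bound follows by keeping one nonzero harmonic. Finally, $\Delta+P\ge\Delta/2$ by Eq.~(\ref{eq:cross}). So, whatever the sign of $P$,
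\begin{align}
|\Psi[P](t,s)|\le\eps^3|P(t,s)|\qquad\text{if }|t-s|>r_\eps:=\frac8\kappa\log\frac1\eps .
\label{eq:far}
\end{align}

\subsection{Positivity}

The error in Eq.~(\ref{eq:P}) has no definite sign, and we must show that it cannot cancel the growth. Define
\[
U(t,s)=\delta^2e^{-\eps(t+s)}+(\cE\Psi[P^+]\cE^\top)(t,s),\qquad U(t)=U(t,t).
\]
The function $e^{\eps(t+s)}U(t,s)$ is nondecreasing in each argument. For $t,s\ge t_0$,
\begin{align}
U(t,s)\ge e^{-\eps(t+s-2t_0)}\Bigl[U(t_0)+\int_{t_0}^t\!\int_{t_0}^s\Psi[P^+]\Bigr].
\label{eq:restart}
\end{align}
We claim that at all times
\begin{align}
|P(t,s)-U(t,s)|\le2\nu_*\omega(t)\omega(s),\qquad\omega(t)^2\le2U(t).
\label{eq:cone}
\end{align}

This holds at time zero. Assume it at times below $T$. If $s\le t<T$ and $t-s\le r_\eps$, then Eq.~(\ref{eq:apriori}) gives
\[
U(t,s)\ge\tfrac14\omega(s)^2\ge\tfrac14e^{-Cr_\eps}\omega(t)\omega(s).
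\]
Here $e^{-Cr_\eps}$ is a fixed power of $\eps$. By the choice of $K$,
\begin{align}
|P(t,s)-U(t,s)|\le\eps U(t,s)\qquad\text{for }|t-s|\le r_\eps .
\label{eq:relative}
\end{align}
So $P$ can be negative only at longer lags, and there $P\ge-2\nu_*\omega(t)\omega(s)$. By Eq.~(\ref{eq:far}), replacing $P$ by $P^+$ inside $\Psi$ in Eq.~(\ref{eq:P}) costs at most $2\eps\nu_*\omega(t)\omega(s)$ for $t,s\le T$. This proves the first claim at time $T$.

For a grid length $r\in[1,2]$ with $t_0+r\le T$, Eqs.~(\ref{eq:Psi}), (\ref{eq:restart}) and (\ref{eq:relative}) give
\begin{align}
U(t_0+r)\ge(1-4\eps)U(t_0)+c\min\{U(t_0),1\}.
\label{eq:step}
\end{align}
Thus $\min\{U,1\}$ does not decrease over such a step. Over any time less than $2$, $U$ retains at least a fraction $1-4\eps$ of its value. Therefore
\begin{align}
U(T)\ge(1-4\eps)\min\bigl\{1,\max_{s\le T}U(s)\bigr\}\ge(1-4\eps)(1-2\nu_*)\omega(T)^2 .
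\label{eq:monotone}
\end{align}
This proves the second claim. Hence Eqs.~(\ref{eq:cone})--(\ref{eq:monotone}) hold at all times, and
\[
D(t)^2=(1+o(1))U(t).
\]

\subsection{The growth rate}

By Eq.~(\ref{eq:ground}), $F(t,s)=e^{\lambda(t+s)}\psi(t-s)$ satisfies $\partial_t\partial_sF=V_0(t-s)F$.

\emph{Lower bound.} Let $W$ solve $W(t,s)=1+\int_0^t\int_0^sV_0W$, with ordinary integrals. We have
\[
F(t,s)-\int_0^t\!\int_0^sV_0F=F(t,0)+F(0,s)-1\le C .
\]
Comparison of Volterra equations with nonnegative kernels gives $W\ge cF$. So there is $R_0=R_0(\eta)$ such that $W(R,R)\ge2e^{2(\lambda-\eta)R}$ for all $R\ge R_0$. Take the first grid point $R\ge R_0$.

Suppose that $U(t_0)\le d_0$, where $d_0=d_0(\eta)$ is small. By Eqs.~(\ref{eq:apriori}) and (\ref{eq:cone}), $|P|\le2d_0e^{CR}$ on the square $[t_0,t_0+R]^2$. By Eqs.~(\ref{eq:profile}), (\ref{eq:Psi}) and (\ref{eq:relative}), we have there
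\[
\Psi[P^+]\ge(V_0-\eta')U\ge0,
\]
where $\eta'$ is as small as we wish once $d_0,\eps,h$ are small. Apply comparison to Eq.~(\ref{eq:restart}). On the fixed square, the solution of the comparison equation converges to $U(t_0)W$ as $\eta',\eps,h\to0$. Hence
\[
U(t_0+R)\ge\tfrac12W(R,R)U(t_0)\ge e^{2(\lambda-\eta)R}U(t_0).
\]
Starting from $U(0)=\delta^2$ and using Eq.~(\ref{eq:monotone}), we obtain $U(t)\ge c\min\{\delta^2e^{2(\lambda-\eta)t},1\}$.

\emph{Upper bound.} Let $\lambda'=\lambda+\eta$, and define
\[
(\mathcal T\chi)(r)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda'(u+u')}(V_0\chi)(r-u+u')\,du\,du' .
\]
With $\lambda$ in place of $\lambda'$, this operator fixes $\psi$, as one sees by integrating $\partial_t\partial_sF=V_0F$. Hence $\mathcal T\psi<\psi$ everywhere. Also, $\mathcal T1$ is bounded and tends to zero at infinity. For a small constant $\theta>0$, the function $\chi=\psi+\theta$ therefore satisfies $\chi-\mathcal T\chi\ge c>0$ on the whole line.

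Let $A$ be the maximum of $U(t,s)e^{-\lambda'(t+s)}/\chi(t-s)$ over $t,s\le T$. By Eq.~(\ref{eq:cone}),
\[
P^+(t,s)\le Ae^{\lambda'(t+s)}(\chi(t-s)+o(1)).
\]
Insert this and $\Psi[P^+]\le(V_0+o(1))P^+$ into the definition of $U$. Approximating the sums by integrals gives
\[
U(t,s)\le\delta^2+Ae^{\lambda'(t+s)}\bigl[\chi(t-s)-c+o(1)\bigr].
\]
At the maximizer this yields $A\le C\delta^2$, independently of $T$. Part (c) follows.

\emph{Decorrelation.} At time $(\lambda-\eta)^{-1}\log(1/\delta)$ we have $U\ge c$. Choose $z_0$ with $q(z_0)\le\eta/2$. For small $\eps$, iterating Eq.~(\ref{eq:step}) shows that $U(t)\ge2z_0$ after a further bounded time, and at all later times. Then $P(t,t)\ge z_0$ by Eq.~(\ref{eq:relative}). The Fourier expansion with Eq.~(\ref{eq:cross}) gives $Q^\times(t,t)=q(P(t,t))+O(\nu)$, which proves (d).

\section{Proof of Theorem~\ref{th:recall}}
\label{app:recall}

Here we work at finite $N$ in the original time $\tau$. Constants depend only on $b_0$ and $M_0$. Take $\bm\xi^1=\bm1$, and let $\Xi$ be the $N\times p$ matrix of patterns. Its rows are i.i.d.\ copies of a vector $\xi$ with $\E\xi\xi^\top=I$. The solution has the form
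\begin{gather*}
\bm b(\tau)=e^{-\tau}\bm b(0)+\Xi\bm u+\bm e,\\
\bm u'=-\bm u+\frac kN\Xi^\top\sin\bm b,\qquad \bm e'=-\bm e-\frac{kp}N\sin\bm b,
\end{gather*}
with $\bm u(0)=0$ and $\bm e(0)=0$. In particular, $|e_i|\le kp/N$.

With probability tending to one, $\|\Xi\|\le3\sqrt N$, $\|\bm b(0)\|\le(b_0+2\sigma)\sqrt N$, and
\begin{align}
\sup_{\theta\in[0,1],\ \|\bm u\|\le10}\|\Phi_N(\theta,\bm u)-\E\Phi_N(\theta,\bm u)\|\le C\sqrt{\alpha\log(1/\alpha)},
\label{eq:ulln}
\end{align}
where $\Phi_N(\theta,\bm u)=N^{-1}\Xi^\top\sin(\theta\bm b(0)+\Xi\bm u)$.

To verify Eq.~(\ref{eq:ulln}), fix a unit vector $\bm v$. Then $\bm v\cdot\Phi_N$ is an average of $N$ independent variables with a universal sub-Gaussian bound. A deviation of size $x$ therefore has probability at most $2e^{-cNx^2}$. Take a union bound over a $1/2$-net in $\bm v$, a $\sqrt\alpha$-net in $\bm u$, and a fine net in $\theta$ whose size does not depend on $N$. The first two nets have at most $(C/\sqrt\alpha)^p$ pairs of points. The two norm bounds give the Lipschitz estimates that extend the result from the nets.

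Write $\E\exp(ie^{-\tau}b_1(0))=\varrho_\tau e^{i\vartheta_\tau}$. Explicitly,
\[
\varrho_\tau e^{i\vartheta_\tau}=e^{-\sigma^2e^{-2\tau}/2}\bigl[\cos(b_0e^{-\tau})+iM_0\sin(b_0e^{-\tau})\bigr].
\]
Thus $\varrho_\tau\ge M_0e^{-\sigma^2/2}$, $\vartheta_\tau\in(0,\pi)$ and $|\vartheta_\tau'|\le C$. As $\tau\to\infty$, $\varrho_\tau\to1$ and $\vartheta_\tau\to0$. Put
\[
\bm w=(u_1+\vartheta_\tau-\pi,u_2,\ldots,u_p),\qquad\Theta(\bm w)=\prod_\mu\cos w_\mu=\E\cos(\xi\cdot\bm w).
\]
Independence of the pattern entries gives $\E\Phi_N(e^{-\tau},\bm u)=\varrho_\tau\nabla\Theta(\bm w)$. As long as $\|\bm u\|\le10$, therefore,
\begin{align}
\|\bm w'-k\varrho_\tau\nabla\Theta(\bm w)\|\le Ck\varpi .
\label{eq:gradient}
\end{align}

In the time $\int k\varrho_\tau d\tau$, this is the gradient flow of $\Theta$ with a perturbation of size at most $C/K'$, by Eq.~(\ref{eq:recall}). The Hessian of $\Theta$ has norm at most one in every dimension. The unperturbed flow starts at $(\vartheta_0-\pi,0,\ldots,0)$ and obeys $\dot w_1=-\sin w_1$. It reaches $\|\bm w\|\le1/4$ within a time that depends only on $b_0$ and $M_0$. For large $K'$, Gronwall's inequality keeps the true solution within $1/4$ of it during this time. In particular, $\|\bm u\|<10$ throughout.

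In the unit ball we have $\Theta\ge1/2$, and
\[
\bm w\cdot\nabla\Theta=-\Theta\sum_\mu w_\mu\tan w_\mu\le-\tfrac12\|\bm w\|^2 .
\]
By Eq.~(\ref{eq:gradient}), $\|\bm w\|'\le-\frac12k\varrho_\tau\|\bm w\|+Ck\varpi$ there. So $\bm w$ never leaves the ball, and $\limsup_{\tau\to\infty}\|\bm w\|\le C\varpi$. Finally,
\[
\bm b-\pi\bm1=e^{-\tau}\bm b(0)+\Xi\bm w-\vartheta_\tau\bm1+\bm e,
\]
so $\limsup_{\tau\to\infty}N^{-1}\|\bm b-\pi\bm1\|^2\le C\varpi^2$. Each readout error contributes at least $\pi^2$ to $\|\bm b-\pi\bm1\|^2$. This proves the theorem.

\end{document}
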